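# On the Block Size Needed for the Free Approximation of Compound Multiantenna Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound channel is a sum of products of independent block Gaussian matrices, each made of $d\times d$ blocks of size $N\times N$. Diaz and Pérez-Abreu showed that, for fixed $d$, its capacity per antenna converges as $N\to\infty$ to a quantity defined by operator-valued free probability. We determine how large $N$ must be in terms of $d$. Suppose that the products have at most $p$ factors, with $p\ge2$ fixed. We prove that the relative error tends to zero, uniformly over all correlations, numbers of summands and signal-to-noise ratios, if and only if $d/N^4\to0$. Necessity comes from an explicit two-hop channel, whose capacity is a vanishing fraction of the free prediction when $d/N^4\to\infty$. In that regime the input covariance recommended by free probability can also achieve a vanishing fraction of the capacity. For $p=2$, the worst ratio of true to predicted capacity has order exactly $\min\{1,N^2/\sqrt d\}$.

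## I. Introduction

Since the work of Telatar [2], the ergodic capacity of a multiantenna channel has often been estimated by letting the number of antennas tend to infinity. Rashidi Far et al. [3] did this for Gaussian matrices with correlated blocks, using the matrix equation of Helton et al. [4]. Products of channel matrices, which describe repeated scattering or relaying, were treated by Müller [5] and Fawaz et al. [6].

Diaz and Pérez-Abreu [1] combined these features in their *compound channels*, which are sums of products of independent block Gaussian matrices with $d\times d$ blocks of size $N\times N$. They proved that the capacity is attained by an input covariance of the form $\frac PN\Phi\otimes {\rm I}_N$. They also proved that, for fixed $d$ and fixed correlations, the normalized capacity converges to the capacity $C(\mathbf H)$ of a free operator, and that an optimal $\Phi$ for $\mathbf H$ is asymptotically optimal. In a given system both $d$ and $N$ are finite, and $d$ measures how rich the correlation may be. This raises the question of which pairs $(d,N)$ make the approximation reliable.

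The error estimates known to us do not answer this question. Those of Hachem et al. [7] and Dupuy and Loubaton [8] concern Gaussian channels with bounded correlation matrices at a fixed signal-to-noise ratio. Bandeira et al. [9] compare general Gaussian matrices with free operators, with additive errors that depend on the spectral parameter. For polynomials with matrix coefficients, Chen et al. [10] prove convergence of norms when the coefficients have dimension $e^{o(N)}$; see also Parraud [11]. In [10] the number of Gaussian matrices is fixed, whereas one block Gaussian factor already involves up to $d^2$ of them.

In the present paper we show that the answer for compound channels is a polynomial threshold. When the products have at most $p\ge2$ factors, the approximation is uniformly accurate exactly when $d=o(N^4)$. Equivalently, the block size must be much larger than the fifth root of the number $dN$ of antennas. Below the threshold we need no assumption on the correlations, the number of summands or the power. Above it, both the predicted capacity and the predicted input can be wrong by an unbounded factor.

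The example is a partial transpose of a product of two Gaussian matrices. That partial transposition changes a spectrum drastically is known from Aubrun's work on Wishart matrices [12]. Most of our effort goes into proving that no example exists with $d=o(N^4)$, and this proof uses several known ideas.

- We linearize the channel, as in [13], and rescale the linearization. The rescaling is akin to operator scaling [14], used for semicircular elements by Mai and Speicher [15], and to the canonical form of matrix product states [16].
- We bound moments by flattenings of coefficient tensors. This goes back to Haagerup and Pisier [17]; see [18] for Gaussian chaoses. Buchholz [19] showed that only the ordered flattenings matter over free groups.
- We trade variance for regularization, as in the method of characteristics [20]. We remove the regularization by a small-rank argument in the spirit of [21].

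The new step is Lemma 2. After rescaling, each departure of a flattening from the ordered pattern costs at most a factor $d^{1/4}$, whatever the channel. The genus expansion compensates it by a factor $1/N$.

Section II states the main results. Section III applies them to input design and to two-hop channels. Appendix A lists notation, Appendix B contains the proofs of the main results, and Appendix C states the facts from free probability that we use.

## II. Main results

The theorems of this section are proved in Appendix B.

### A. Compound channels and the approximation error

We use the model of [1]. The noise is standard Gaussian, the total input power is at most $P$, the receiver knows the channel matrix, and the transmitter knows its distribution. Let $(W_w)$ be independent $N\times N$ matrices with i.i.d. circularly symmetric complex Gaussian entries of variance $1/N$.

**Definition 1.** A *compound channel* has matrix $H_{dN}=\sqrt N\,H$, where
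$$
H=\sum_{n=1}^{s}H(n,1)\cdots H(n,p_n),\qquad H(n,m)=\sum_{w\in\mathcal W(n,m)}a_w\otimes W_w .
$$
Here the $\mathcal W(n,m)$ are disjoint finite sets and the $a_w$ are arbitrary complex $d\times d$ matrices. The *depth* of the channel is $\max_n p_n$. Its free operator $\mathbf H$ is obtained by replacing the $W_w$ by free circular elements of variance one.

These are the compound channels of [1], scaled so that $H_{dN}/\sqrt N$ converges to $\mathbf H$. For a $d\times d$ matrix $\Phi\ge0$ of unit trace, put
$$
\Psi_N(\Phi)=\frac1{dN}\mathbf E\log\det\big({\rm I}+PH(\Phi\otimes {\rm I}_N)H^*\big),\qquad
\Psi(\Phi)=(\mathrm{tr}\otimes\varphi)\log(1+P\mathbf H\Phi\mathbf H^*).
$$
Both functions are concave. By [1, Theorem 1 and Proposition 1], the normalized capacity $C_N:=C(H_{dN})/(dN)$ equals $\max_\Phi\Psi_N(\Phi)$. By definition, $C(\mathbf H)=\max_\Phi\Psi(\Phi)$.

**Definition 2.** Let $e_p(d,N)$ be the supremum of $|C_N/C(\mathbf H)-1|$ over all $P>0$ and all compound channels with parameters $(d,N)$, depth at most $p$, and $\mathbf H\neq0$.

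**Theorem 1.** *Fix $p\ge2$. Along any sequence of pairs $(d,N)$,*
$$
e_p(d,N)\to0\quad\text{if and only if}\quad d/N^4\to0 .
$$

The next two theorems give quantitative forms of the two implications.

### B. Accuracy below the threshold

**Theorem 2.** *For every $p$ there is a constant $c_p$ with the following property. Let $0<\varepsilon<1$ and $N^4\ge d\,\exp(c_p\varepsilon^{-3})$. Then, for every compound channel of depth at most $p$, every $P>0$ and every $\Phi$,*
$$
|\Psi_N(\Phi)-\Psi(\Phi)|\le\varepsilon\,\Psi(\Phi).
$$
*In particular, $e_p(d,N)\le\varepsilon$.*

The error is relative, so the statement remains informative at very low power, at very high power, and when few of the $d$ input directions carry signal.

### C. The crossed channel

Let $d=k^2$, and let $U_1,\dots,U_k,V_1,\dots,V_k$ be independent matrices distributed as $W_w$. Let $T$ be the $kN\times kN$ matrix with blocks
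$$
T^{(i,j)}=k^{-1/2}\,U_jV_i ,\qquad 1\le i,j\le k .
$$
Note that the column index is carried by the left factor.

**Definition 3.** The *crossed channel* is $H=k\,\mathrm{diag}(T_1,\dots,T_k)$, where the $T_n$ are independent copies of $T$.

It is a compound channel of depth two. Indeed, index the blocks by pairs and take
$$
H(n,1)=\sqrt k\sum_{j}\Big(\sum_iE_{(n,i),(i,j)}\Big)\otimes U_{n,j},\qquad
H(n,2)=\sum_{i}\Big(\sum_jE_{(i,j),(n,j)}\Big)\otimes V_{n,i}.
$$

**Theorem 3.** *Consider the crossed channel and put $\rho=N^2/\sqrt d$.*

*a) For all $P>0$ we have $\frac{\mathrm d}{\mathrm dP}C(\mathbf H)\ge\frac1{1+3P}$, and hence $C(\mathbf H)\ge\frac13\log(1+3P)$.*

*b) If $d\ge N^4$, then $C_N\le\rho\log(1+P/\rho)$ for all $P>0$.*

*c) If $d\le N^4$ and $P=1/(48\rho)$, then $C_N\le\big(1-\frac{d}{192N^4}\big)C(\mathbf H)$.*

Thus, at any fixed power, the true capacity per antenna tends to zero as $d/N^4\to\infty$, while the prediction stays bounded away from zero.

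**Remark 1.** Theorems 2 and 3 locate the threshold but not the rate below it. As $d/N^4\to0$, they place $e_p(d,N)$ between constant multiples of $d/N^4$ and $(\log(N^4/d))^{-1/3}$.

## III. Applications

### A. Design of the input covariance

Let $\Phi_0$ maximize $\Psi$. Under the hypotheses of Theorem 2,
$$
\Psi_N(\Phi_0)\ge(1-\varepsilon)C(\mathbf H)\ge\frac{1-\varepsilon}{1+\varepsilon}\,C_N .
$$
So the input proposed in [1] is uniformly near optimal when the depth is bounded and $d=o(N^4)$. Above the threshold it can send all the power to the wrong antennas.

**Proposition 1.** *Let $d=k^2\ge N^4$, $\rho=N^2/k$ and $P=1$. There is a compound channel of depth two with $2d\times2d$ blocks such that every maximizer $\Phi_0$ of $\Psi$ satisfies*
$$
\Psi_N(\Phi_0)\le7\rho\log(1+1/\rho)\,C_N .
$$

*Proof.* Take the direct sum of the crossed channel and $\sqrt{d/5}\;{\rm I}_d\otimes W$, with $W$ a new Gaussian matrix. Let $c(P)$ be the free capacity of the crossed channel, and let $t$ be the trace of $\Phi$ on the second summand.

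By concavity and the symmetry $W\mapsto-W$, deleting the two off-diagonal corners of $\Phi$ does not decrease $\Psi$. Using $\log(1+x)\le x$ and Theorem 3a), we get
$$
2\Psi(\Phi)\le c(1-t)+t/5\le c(1)-t/20 .
$$
The value $c(1)$ is attained, so every maximizer has $t=0$. Theorem 3b) then gives $2\Psi_N(\Phi_0)\le\rho\log(1+1/\rho)$.

On the other hand, $\mathbf E\,\mathrm{tr}(WW^*)^2=2$. Spreading the power evenly over the second summand therefore gives
$$
2C_N\ge\mathbf E\,\mathrm{tr}\log(1+WW^*/5)\ge\tfrac15-\tfrac1{25}>\tfrac17 .\qquad\blacksquare
$$

### B. The largest loss for two hops

At depth two, the crossed channel is the worst one up to a constant factor, for all $d$ and $N$.

**Proposition 2.** *There is an absolute constant $c>0$ such that*
$$
c\min\{1,N^2/\sqrt d\}\le\inf\frac{C_N}{C(\mathbf H)}\le\min\{1,6N^2/\sqrt d\},
$$
*where the infimum is over $P>0$ and compound channels of depth at most two with $\mathbf H\ne0$.*

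*Proof.* Padding the coefficients with zero rows and columns does not change $C_N/C(\mathbf H)$. The infimum is at most one by Theorem 3c) with $k=1$. If $d\ge N^4$, take $k=\lfloor\sqrt d\rfloor$ and let $P\to\infty$ in Theorem 3a) and b). This gives the bound $3N^2/k\le6N^2/\sqrt d$.

For the lower bound, let $\lambda$ be a positive integer and consider the same coefficients at block size $\lambda N$. Cutting every $W_w$ into $\lambda^2$ square pieces cuts the channel into $\lambda^2$ submatrices. Since the depth is at most two, each submatrix is distributed as $\lambda^{-1}(H_1+\dots+H_\lambda)$, where the $H_i$ are independent copies of $H$ at block size $N$.

The function $X\mapsto\log\det({\rm I}+X)$ is increasing and subadditive on positive semidefinite matrices. Hence $f(X)=\log\det({\rm I}+XX^*)=f(X^*)$ is subadditive under cutting along rows and columns. Moreover, $f(\lambda^{-1}\sum_iX_i)\le\sum_if(X_i)$, because $\lambda^{-2}(\sum X_i)(\sum X_i)^*\le\sum X_iX_i^*$. It follows that
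$$
\Psi_{\lambda N}(\Phi)\le\lambda^2\,\Psi_N(\Phi).
$$
Take $\lambda=\lceil e^{2c_2}d^{1/4}/N\rceil$. Theorem 2 with $\varepsilon=1/2$ gives $\Psi_{\lambda N}\ge\Psi/2$, so $C_N\ge C(\mathbf H)/(2\lambda^2)$. $\blacksquare$

We do not determine the order of this infimum for larger depths.

## Appendix A. Notation

- $\mathrm{Tr}$ and $\mathrm{tr}$: the unnormalized and normalized traces.
- $(\mathcal A,\varphi)$: the von Neumann algebra generated by the circular elements, with its faithful trace.
- Boldface: the free version of an expression in the $W_w$.
- $\mathcal T$: the trace $\mathrm{Tr}\otimes\mathrm{tr}$ in the matrix model and $\mathrm{Tr}\otimes\varphi$ in the free model. A constant matrix $Z$ is identified with $Z\otimes1$.
- $\|X\|$: the operator norm. Also $\|X\|_r=(\mathcal T|X|^r)^{1/r}$ and $\Re X=(X+X^*)/2$.
- Rank, in Lemma 5: the value of $\mathcal T$ on the support projection.
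- $E_{a,b}$ and $e_w$: matrix units and standard column vectors.
- $O_p(\cdot)$: a bound whose constant depends only on $p$.

## Appendix B. Proofs of the main results

### A. The crossed channel

*Proof of Theorem 3.* Changing the sign of $U_{n,j}$ changes the sign of one block column. Relabelling the indices $n$ and $j$ permutes the block columns transitively, up to a permutation of the rows. These operations preserve both models. By concavity and averaging, $\Phi={\rm I}_d/d$ maximizes both $\Psi_N$ and $\Psi$. Therefore
$$
C_N=\int\log(1+Px)\,\mathrm dF_N(x),\qquad C(\mathbf H)=\int\log(1+Px)\,\mathrm dF(x),
$$
where $F_N$ is the mean eigenvalue distribution of $TT^*$ and $F$ is the distribution of $\mathbf{TT}^*$.

With $i_{r+1}=i_1$, we have
$$
\mathrm{Tr}(TT^*)^r=k^{-r}\sum_{i,j}\mathrm{Tr}\prod_{t=1}^rU_{j_t}V_{i_t}V_{i_{t+1}}^*U_{j_t}^* .
$$
In Wick's formula, pair the $t$th $U$ with the $\alpha(t)$th $U^*$, and the $t$th $V$ with the $\beta(t)$th $V^*$. Let $\gamma$ be the cycle $t\mapsto t+1$. The indices $j$ and $i$ must be constant on the cycles of $\alpha$ and $\gamma\beta$, respectively. The row indices of $U$, the indices shared by $U$ and $V$, and the column indices of $V$ must be constant on the cycles of $\gamma\alpha$, $\alpha^{-1}\beta$ and $\beta$, respectively.

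Write $|\sigma|$ for $r$ minus the number of cycles of a permutation $\sigma$. The $r$th moment of $F_N$ is then
$$
m_r=\sum_{\alpha,\beta}k^{u}N^{-v},\qquad u=|\gamma|-|\alpha|-|\gamma\beta|,\qquad v=|\gamma\alpha|+|\alpha^{-1}\beta|+|\beta|-|\gamma| .
$$
In particular,
$$
m_1=1,\qquad m_2=2+\frac1k+\frac k{N^2}.
$$
Letting $N\to\infty$ shows that the first two moments of $F$ are $1$ and $2+1/k$.

a) The probability measure $x\,\mathrm dF(x)$ has mean at most $3$. Jensen's inequality gives $\int\frac{x}{1+Px}\,\mathrm dF(x)\ge\frac1{1+3P}$.

b) For $z=(z_1,\dots,z_k)\in(\mathbf C^N)^k$,
$$
(Tz)_i(a)=k^{-1/2}\sum_{b,c}V_i(c,b)\Big(\sum_jU_j(a,c)z_j(b)\Big).
$$
Thus $Tz$ depends on $z$ only through $N^3$ linear forms, indexed by $(a,b,c)$. Hence $F_N$ gives mass at most $N^3/(kN)=\rho$ to $(0,\infty)$. Since $m_1=1$ and $t\log(1+P/t)$ increases in $t$, Jensen's inequality gives the claim.

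c) The triangle inequality for $|\cdot|$ gives $v\ge0$. It also gives
$$
|\gamma\alpha|\ge|\gamma|-|\alpha|,\qquad|\beta|\ge|\gamma|-|\gamma\beta|,\qquad|\alpha^{-1}\beta|\ge u,
$$
whence $v\ge2u$. When $k\le N^2$, every term of $m_r$ is therefore at most one, and $m_3\le36$. From $x-x^2/2\le\log(1+x)\le x-x^2/2+x^3/3$ we obtain
$$
C(\mathbf H)-C_N\ge\frac{P^2}{2\rho}-12P^3=\frac{P}{192\rho^2}\ge\frac{C(\mathbf H)}{192\rho^2}.\qquad\blacksquare
$$

### B. A balanced linearization

We turn to Theorem 2. Define
$$
\mu(H)=\mathcal T\big(HH^*(1+HH^*)^{-1}\big).
$$
Then $\mathcal T\log(1+HH^*)=\int_0^1\mu(\sqrt t\,H)\,\mathrm dt/t$. The matrix $\sqrt{tP}\,H\Phi^{1/2}$ is again compound, with the same $d$ and depth. So it suffices to prove, under the hypotheses of Theorem 2, that
$$
|\mathbf E\mu(H)-\mu(\mathbf H)|\le\varepsilon\,\mu(\mathbf H).\tag{1}
$$
The function $\mu$ is bounded and norm continuous. By adding a small term to each factor and passing to the limit, we may assume that each $H(n,m)$ has a nonzero multiple of ${\rm I}_d$ among its coefficients.

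Call the pairs $(n,m)$ with $1\le m<p_n$ *relays*. Add two *terminals*, out and in, and set $(n,0)=\text{out}$ and $(n,p_n)=\text{in}$ for all $n$. Let $\mathcal V=\mathcal R\oplus\mathcal C$. The row space $\mathcal R$ has one copy of $\mathbf C^d$ for out and one for each relay. The column space $\mathcal C$ has one for in and one for each relay. Fix $0<\theta<1/2$.

**Lemma 1.** *There are matrices $A_w$, $B$ and $J$ on $\mathcal V$ with the following properties.*

*a) For $w\in\mathcal W(n,m)$, the only nonzero block of $A_w$ maps the column copy of $(n,m)$ to the row copy of $(n,m-1)$.*

*b) The matrix $\nu=\sum_w(A_wA_w^*+A_w^*A_w)$ is diagonal, with diagonal entries in $(0,1)$. It has the same block $\nu_v$ on both copies of each relay $v$.*

*c) $B$ equals $1-\nu$ on the terminals and zero on the relays. The only nonzero blocks of $J$ map the column copy of each relay $v$ to its row copy, and equal $(\nu_v(1-\nu_v))^{1/2}$.*

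*d) Put $K=\sum_wA_w\otimes W_w$, $L=\sqrt{1-\theta}\,K-J$ and $\Lambda=B+L-L^*$. Then $\Lambda$ is invertible and $\mathcal T(B\Lambda^{-1})=2d-2\mu(H)$. The same holds in the free model.*

*e) For every diagonal matrix $Z$, we have $\mathcal T\big(Z(\mathbf\Lambda+\theta\nu)^{-1}\big)=\mathrm{Tr}\,Z$.*

*Proof.* We start with a provisional choice. Let $A_w$ have the block $(1-\theta)^{-1/2}a_w$, let $B$ be the projection onto the terminals, and let $J$ have identity blocks. The relay-to-relay part of $L$ is $-1$ plus a nilpotent. Eliminating the relays from $\Lambda$ leaves the Schur complement
$$
\begin{pmatrix}1&H\\-H^*&1\end{pmatrix},
$$
which proves d). For the same reason, $\mathbf\Lambda_0=B-J+J^*+\mathbf K-\mathbf K^*$ is invertible.

Let $M=(\mathrm{id}\otimes\varphi)(\mathbf\Lambda_0^{-1})$ and $\eta(X)=\sum_w(A_wXA_w^*+A_w^*XA_w)$. Applying Fact 2 of Appendix C to $\mathbf\Lambda_0+t$ and letting $t\downarrow0$ gives
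$$
M=(B-J+J^*+\eta(M))^{-1}.\tag{2}
$$
By the Schur complement formula, the compressions of $(\mathbf\Lambda_0+t)^{-1}$ to $\mathcal R$ and to $\mathcal C$ are positive. Those of $M$ are thus positive semidefinite. By a), $\eta(M)$ depends only on these compressions, and it is positive semidefinite and block diagonal.

Let $\Sigma_v,\Sigma_v'$ be the blocks of $\eta(M)$ on the row and column copies of $v$, and let $M_v,M'_v$ be those of $M$. Equation (2) gives $M_{\rm out}=(1+\Sigma_{\rm out})^{-1}$, $M'_{\rm in}=(1+\Sigma'_{\rm in})^{-1}$ and, at each relay,
$$
M_v=\Sigma'_v(1+\Sigma_v\Sigma'_v)^{-1},\qquad M'_v=\Sigma_v(1+\Sigma'_v\Sigma_v)^{-1}.
$$
By our assumption on the coefficients, $M'_{(n,m)}>0$ implies $\Sigma_{(n,m-1)}>0$. At a relay, $\Sigma_v>0$ implies $M'_v>0$. Induction from the terminal in shows that all $\Sigma_v>0$. Induction from out shows that all $\Sigma'_v>0$.

We now define an invertible block diagonal matrix $\Xi$. At a relay, write $\Sigma_v^{1/2}\Sigma'_v\Sigma_v^{1/2}=u^*\sigma^2u$ with $u$ unitary and $\sigma>0$ diagonal, and put $y=\sigma^{1/2}u\Sigma_v^{-1/2}$. Then
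$$
y\Sigma_vy^*=(y^*)^{-1}\Sigma'_vy^{-1}=\sigma .
$$
Let $\Xi$ equal $(\sigma+\sigma^{-1})^{-1/2}y$ on the row copy and $(\sigma+\sigma^{-1})^{-1/2}(y^*)^{-1}$ on the column copy. At a terminal with block $\Sigma$, let $\Xi$ equal $u(1+\Sigma)^{-1/2}$, where $u$ is unitary and $u\Sigma u^*$ is diagonal.

Replace each $X\in\{A_w,B,J\}$ by $\Xi X\Xi^*$, and replace $M$ by $(\Xi^*)^{-1}M\Xi^{-1}$. This preserves a), d) and (2), and turns $\eta(M)$ into $\nu:=\Xi\eta(M)\Xi^*$. At a relay, $\nu_v=\sigma^2(1+\sigma^2)^{-1}$ on both copies, and the new block of $J$ is $\sigma(1+\sigma^2)^{-1}$. At a terminal, $\nu$ is diagonal with entries in $(0,1)$ and $B+\nu=1$. This proves c).

By (2), the new $M$ is the identity on the terminals. On the two copies of a relay coordinate, with $\nu$-entry $t$ and $J$-entry $j=\sqrt{t(1-t)}$, it equals
$$
\begin{pmatrix}t&-j\\ j&t\end{pmatrix}^{-1}=\begin{pmatrix}1&j/t\\-j/t&1\end{pmatrix}.
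$$
Both compressions of $M$ are therefore the identity. Hence $\nu=\eta(M)=\eta(1)$, which proves b).

Finally, $\Re M=1$, and (2) can be written as
$$
\big(B-J+J^*+\theta\nu+(1-\theta)\eta(M)\big)M=1 .
$$
The uniqueness in Fact 2 gives $M=(\mathrm{id}\otimes\varphi)((\mathbf\Lambda+\theta\nu)^{-1})$, which proves e). $\blacksquare$

Let $\mu_0$ be the trace of $\nu$ on the terminal out. By b), the sum of $\|A_w\|_2^2$ over $\mathcal W(n,m)$ does not depend on $m$. Hence $\nu$ also has trace $\mu_0$ on the terminal in, and
$$
\mathrm{Tr}\,B=2d-2\mu_0,\qquad\sum_w\|A_w\|_2^2\le p\mu_0,\qquad\mathrm{Tr}\,\nu\le2p\mu_0.\tag{3}
$$
We shall show that $\mathbf E\mu(H)$ and $\mu(\mathbf H)$ are both close to $\mu_0$.

### C. Flattenings and moments

Call a relay coordinate *light* if its entry in $\nu$ is at most $1/2$. Let $\Gamma$ invert $J$ on the light coordinates and vanish elsewhere. Thus $\Gamma$ maps row copies to column copies, with entries $(\nu(1-\nu))^{-1/2}$. For $1\le l\le p$, put
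$$
K_l=K(\Gamma K)^{l-1}=\sum_{w_1,\dots,w_l}A_{w_1}\Gamma A_{w_2}\cdots\Gamma A_{w_l}\otimes W_{w_1}\cdots W_{w_l}.
$$
For $S\subset\{1,\dots,l\}$, define the flattening
$$
F_S=\sum_{w_1,\dots,w_l}A_{w_1}\Gamma A_{w_2}\cdots\Gamma A_{w_l}\otimes\xi_1\otimes\cdots\otimes\xi_l,
$$
where $\xi_i=e_{w_i}$ if $i\in S$ and $\xi_i=e_{w_i}^*$ otherwise. An *inversion* of $S$ is an index $1\le i<l$ with $i\notin S$ and $i+1\in S$. Let $j(S)$ be the number of inversions.

**Lemma 2.** *For all $l\le p$ and all $S$,*
$$
\|F_S\|_2\le3^p\sqrt{p\mu_0}\qquad\text{and}\qquad\|F_S\|\le3^p\,d^{\,j(S)/4}.
$$

*Proof.* By Lemma 1b), there are contractions $X$ and $Y$ with
$$
\sum_wA_w\otimes e_w=X\nu^{1/2},\qquad\sum_wA_w\otimes e_w^*=\nu^{1/2}Y .
$$
The matrix $F_S$ is a product of $l$ such factors separated by copies of $\Gamma$, each tensored with an identity. Between the $i$th and $(i+1)$th contractions stands one of
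$$
\nu^{1/2}\Gamma,\qquad\Gamma\nu^{1/2},\qquad\nu^{1/2}\Gamma\nu^{1/2},\qquad\Gamma .
$$
The first three have norm at most $\sqrt2$. The last occurs exactly when $i$ is an inversion. This proves the operator norm bound when $j(S)=0$.

The norm $\|F_S\|_2$ does not depend on $S$. For $S=\{1,\dots,l\}$, the rightmost factor is $\sum_wA_w\otimes e_w$, with no identity attached. The bound on $\|F_S\|_2$ now follows from (3).

Suppose that $j(S)\ge1$. A tuple $(w_1,\dots,w_l)$ contributes only if its entries belong to $l$ consecutive factors of one product. Any single $w_i$ determines this run of factors. Since $S$ and its complement are both nonempty, different runs occupy disjoint rows and disjoint columns of $F_S$. It therefore suffices to bound the part of $F_S$ that comes from one run. In that part, each $\Gamma$ is restricted to a single relay and so has at most $d$ nonzero entries.

Split each restricted $\Gamma$ as $\Gamma'+\Gamma''$, according as $\nu\ge d^{-1/2}$ or $\nu<d^{-1/2}$. Then
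$$
\|\Gamma'\|\le\sqrt2\,d^{1/4},\qquad\|\nu^{1/2}\Gamma''\nu^{1/2}\|_2\le(d\cdot2d^{-1/2})^{1/2}=\sqrt2\,d^{1/4}.\tag{4}
$$
Expand the product into $2^{l-1}$ terms. The term containing only $\Gamma'$ has norm at most $2^{p/2}d^{j(S)/4}$.

Every other term has $\Gamma''$ at some position $i$. Its operator norm is at most its Hilbert–Schmidt norm, which we may compute in the flattening $\{1,\dots,i\}$. That flattening has no inversion, and its factor at position $i$ is $\nu^{1/2}\Gamma''\nu^{1/2}$, with no identity attached. By (4), the term has norm at most $2^{p/2}d^{1/4}$. Since $2^{3/2}<3$, the result follows. $\blacksquare$

From now on, let $x=\sqrt d/N^2$ and assume $x\le1$.

**Lemma 3.** *Let $q\ge2$ and $Y=D_1Y_1\cdots D_qY_q$, where the $D_i$ are constant contractions on $\mathcal V$ and each $Y_i$ is some $K_l$ or $K_l^*$. Then*
$$
|\mathcal T(\mathbf Y)|\le p\,6^{pq}\mu_0,\qquad|\mathbf E\,\mathcal T(Y)-\mathcal T(\mathbf Y)|\le p\,3^{pq}(pq)!\;x\,\mu_0 .
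$$

*Proof.* We may assume that the total number of letters $W_w,W_w^*$ is even, say $2r\le pq$. By Fact 1,
$$
\mathbf E\,\mathcal T(Y)=\sum_\pi N^{-2g(\pi)}c(\pi),\qquad\mathcal T(\mathbf Y)=\sum_{g(\pi)=0}c(\pi).
$$
Here $c(\pi)$ is the trace of the product of the coefficient matrices, summed over all labels $w$ that agree on the pairs of $\pi$. No pair lies within one $Y_i$, since the letters of $Y_i$ are all starred or all unstarred.

Evaluate $c(\pi)$ from left to right. The coefficients of $D_1Y_1$ form a row vector, and those of $D_qY_q$ form a column vector. By Lemma 2, each has length at most $3^p\sqrt{p\mu_0}$. An intermediate $Y_i$ acts by a matrix tensored with an identity. The rows of this matrix carry the labels paired with earlier factors, and its columns carry those paired with later factors.

That matrix is some $F_S$ or $F_S^*$. In either case, $j(S)$ counts the adjacent letters of $Y_i$, in reading order, of which the first is paired forward and the second backward. If $j$ is the total of these counts, Lemma 2 gives
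$$
|c(\pi)|\le p\,3^{pq}\mu_0\,d^{\,j/4}.
$$

We claim that $j\le2g(\pi)$. Represent each class of gaps in Fact 1 by its smallest member. The gap following a letter paired backward is never smallest, which leaves $r+1$ candidates. Suppose that letter $u-1$ is paired forward and letter $u$ is paired with some $t<u-1$. Then the candidate $u-1$ is equivalent to $t$, so it is not smallest either. Thus there are at most $r+1-j$ classes, which proves the claim.

Consequently $N^{-2g(\pi)}|c(\pi)|\le p\,3^{pq}\mu_0\,x^{g(\pi)}$. There are at most $(pq)!$ pairings, and at most $2^{pq}$ of them are noncrossing. $\blacksquare$

### D. Regularized resolvents

Let $R$ be the diagonal matrix that equals $\theta\nu$ where $\nu>1/2$ and zero elsewhere.

**Lemma 4.** *The operator $\Lambda+R$ is invertible in both models. There is a constant $c'_p$ such that, if $x\le\exp(-c_p'\theta^{-3})$, then for $Z\in\{B,R\}$,*
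$$
\mathbf E\,\mathcal T\big(Z(\Lambda+R)^{-1}\big)=\mathcal T\big(Z(\mathbf\Lambda+R)^{-1}\big)+O_p(\theta\mu_0).
$$

*Proof.* Let $\mathcal V_1$ be spanned by the coordinates that are not light, including all terminal coordinates. Both $B$ and $R$ are supported on $\mathcal V_1$. The part of $L$ from light columns to light rows is inverted by a finite geometric series, because $\Gamma K$ is nilpotent. Eliminating the light coordinates from $\Lambda+R$ leaves the Schur complement $\Omega=D+Q$, where $D$ and $Q$ are the compressions to $\mathcal V_1$ of
$$
B+R-J+J^*\qquad\text{and}\qquad\sum_{l=1}^p(1-\theta)^{l/2}(K_l-K_l^*).
$$
We have $\|D\|\le2$, $\Re D\ge\theta/2$ and $Q^*=-Q$. Hence $D$ and $\Omega$ have inverses of norm at most $2/\theta$. So $\Lambda+R$ is invertible, and $\mathcal T(Z(\Lambda+R)^{-1})=\mathcal T(Z\Omega^{-1})$.

Lemma 3, applied to powers of $\mathbf K_l^*\mathbf K_l$, and the faithfulness of the trace give $\|\mathbf K_l\|\le6^p$. Put $b=2+2p\,6^p$ and $U=1-b^{-2}\Omega^*\Omega$. Then $0\le\mathbf U\le1-\theta^2/(4b^2)$. With $h=\lceil16b^2\theta^{-2}\log(1/\theta)\rceil$, we get $\|\mathbf U^h\|\le\theta^4$. In both models,
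$$
\Omega^{-1}=D^{-1}-D^{-1}QD^{-1}+D^{-1}Q\Big(b^{-2}\sum_{i=0}^{h-1}U^i\Omega^*\Big)QD^{-1}+D^{-1}QU^h\Omega^{-1}QD^{-1}.\tag{5}
$$
Multiply by $Z$ and take the expected trace. The first term is the same in the two models, and the second vanishes in both.

The third term expands into words covered by Lemma 3, with $2\le q\le4h+2$. The absolute values of their coefficients sum to at most $e^{O_p(h)}$. The same is true of $\|QU^h\|_2^2=-\mathcal T(QU^{2h}Q)$. For both quantities, the two models therefore differ by at most $e^{O_p(h\log h)}x\mu_0$. Since $h\log h=O_p(\theta^{-3})$, this is at most $\theta^8\mu_0$ when $c'_p$ is large enough.

Lemma 3 also shows that $\mathbf E\|Q\|_2^2$ and $\|\mathbf Q\|_2^2$ are $O_p(\mu_0)$. Hence $\|\mathbf{QU}^h\|_2^2=O_p(\theta^8\mu_0)$, and by the preceding paragraph $\mathbf E\|QU^h\|_2^2=O_p(\theta^8\mu_0)$. The last term of (5) contributes at most $(2/\theta)^3\|QU^h\|_2\|Q\|_2$. By the Cauchy–Schwarz inequality, its expectation is $O_p(\theta\mu_0)$ in both models. $\blacksquare$

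The next lemma removes the regularization without any bound on $\|\Lambda^{-1}\|$. It holds in the free model and for each realization of the matrix model.

**Lemma 5.** *Let $X$ be invertible with $S=\Re X\ge0$. Let $Y\ge0$, and suppose that $G=(X+Y)^{-1}$ exists. Then, for $0\le Z\le S$,*
$$
|\mathcal T(ZX^{-1})-\mathcal T(ZG)|\le10\,\mathcal T(Y\,\Re G).
$$

*Proof.* Put $a=\mathcal T(Y\Re G)$ and $V=Y^{1/2}GY^{1/2}$. The identities
$$
\Re G=G^*(S+Y)G=G(S+Y)G^*
$$
show that $V$, $S^{1/2}GY^{1/2}$ and $Y^{1/2}GS^{1/2}$ each have squared $2$-norm at most $a$. They also show that $A=S^{1/2}GS^{1/2}$ satisfies $A^*A\le\Re A$, so $\|A\|\le1$. Likewise, $\|S^{1/2}X^{-1}S^{1/2}\|\le1$.

Thus $\Delta=S^{1/2}(X^{-1}-G)S^{1/2}$ has norm at most $2$. Since $1-GY=GX$ is invertible, so is $1-V$, and
$$
\Delta=S^{1/2}GY^{1/2}\,(1-V)^{-1}\,Y^{1/2}GS^{1/2}.
$$
Let $f$ be the spectral projection of $|V|$ for $(1/2,\infty)$, so that $\mathcal T(f)\le4a$. Define $\Delta_0$ by replacing $V$ with $V(1-f)$ in the last display. Then $\|\Delta_0\|_1\le2a$. By the resolvent identity, $\Delta-\Delta_0$ has rank at most $4a$.

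If $f'$ is the right support of $\Delta-\Delta_0$, then $\Delta=\Delta f'+\Delta_0(1-f')$. Hence $\|\Delta\|_1\le8a+2a$. Finally, $Z=S^{1/2}Z'S^{1/2}$ for a contraction $Z'$, and the result follows. $\blacksquare$

### E. Conclusion of the proofs

*Proof of Theorem 2.* Assume that $x\le\exp(-c'_p\theta^{-3})$. By Lemma 1e) and (3), every diagonal $Y$ with $0\le Y\le\theta\nu$ satisfies
$$
\mathcal T\big(Y\,\Re(\mathbf\Lambda+\theta\nu)^{-1}\big)=\mathrm{Tr}\,Y\le2p\theta\mu_0 .
$$
Apply Lemma 5 with $X=\mathbf\Lambda$, $Y=\theta\nu$ and $Z=B$. Together with Lemma 1d), Lemma 1e) and (3), it gives
$$
\mu(\mathbf H)=\mu_0+O_p(\theta\mu_0).\tag{6}
$$
Next apply Lemma 5 with $X=\mathbf\Lambda+R$ and $Y=\theta\nu-R$, and then apply Lemma 4. For $Z\in\{B,R\}$ we obtain
$$
\mathbf E\,\mathcal T\big(Z(\Lambda+R)^{-1}\big)=\mathrm{Tr}\,Z+O_p(\theta\mu_0).\tag{7}
$$
In particular, $\mathbf E\,\mathcal T(R\,\Re(\Lambda+R)^{-1})=O_p(\theta\mu_0)$.

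Finally, apply Lemma 5 to each realization, with $X=\Lambda$, $Y=R$ and $Z=B$, and take expectations. By (7), Lemma 1d) and (3),
$$
\mathbf E\mu(H)=\mu_0+O_p(\theta\mu_0).\tag{8}
$$
Take $\theta$ to be $\varepsilon$ times a small constant depending only on $p$. Then (6) and (8) imply (1). The condition on $x$ follows from $N^4\ge d\exp(c_p\varepsilon^{-3})$ when $c_p$ is large enough. $\blacksquare$

*Proof of Theorem 1.* If $d/N^4\to0$, then $e_p(d,N)\to0$ by Theorem 2. Conversely, take the crossed channel with $k=\min\{\lfloor\sqrt d\rfloor,N^2\}$ and pad its coefficients with zeros to size $d$. Theorem 3c) gives, for all $p\ge2$, $d$ and $N$,
$$
e_p(d,N)\ge\frac{k^2}{192N^4}\ge\frac1{768}\min\Big\{1,\frac d{N^4}\Big\}.\qquad\blacksquare
$$

## Appendix C. Free probability theory

We use two standard results. The first is the genus expansion for complex Gaussian matrices, a direct consequence of Wick's formula; see [22, Lecture 22].

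**Fact 1.** Consider a word of length $2r$ in the $W_w$ and $W_w^*$. Number its gaps $0,\dots,2r$, so that letter $t$ lies between gaps $t-1$ and $t$. Let $\pi$ be a pairing that joins starred letters to unstarred ones. Identify gap $0$ with gap $2r$. For each pair $t<u$ of $\pi$, identify gap $u$ with gap $t-1$, and gap $u-1$ with gap $t$. Write the number of resulting classes as $r+1-2g(\pi)$.

Then $g(\pi)$ is a nonnegative integer, and it vanishes exactly when $\pi$ is noncrossing. The expected normalized trace of the word is $\sum_\pi N^{-2g(\pi)}$, summed over the pairings that join equal labels $w$. The corresponding moment of free circular elements is the sum of the terms with $g(\pi)=0$. Words of odd length have moment zero in both models.

The second is the equation for operator-valued semicircular elements, with the uniqueness theorem of [4].

**Fact 2.** Let $\mathbf K=\sum_wA_w\otimes\mathbf W_w$, where the $\mathbf W_w$ are free circular elements of variance one. Let $\eta(X)=\sum_w(A_wXA_w^*+A_w^*XA_w)$. If $V$ is a constant matrix with $\Re V>0$, then
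$$
M=(\mathrm{id}\otimes\varphi)\big((V+\mathbf K-\mathbf K^*)^{-1}\big)
$$
is the unique solution of $(V+\eta(M))M=1$ with $\Re M>0$.
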